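# Exact Sampling with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known exact samplers for graph colorings are fast on average, but no deadline is certain to be met. We ask whether this can be avoided, and give evidence that it cannot, even when the random numbers are ideal. Our first result concerns algorithms with exact real arithmetic and uniform $[0,1]$ variables. For any state space with vertex weights, an exact sampler that always stops within $T$ steps makes the partition function a limit of arithmetic circuits of size polynomial in $T$ and the number of weights. Conversely, a small circuit gives such a sampler. So exact sampling with a deadline is essentially exact counting. A polynomial deadline for weighted $k$-colorings of graphs of maximum degree 3 would give the permanent polynomial border complexity. For most state spaces we obtain an unconditional exponential gap between expected and worst case time. Our second result concerns uniform sampling by Turing machines that may flip coins of any rational bias. For each fixed $k\ge4$, a polynomial deadline for the $k$-colorings of graphs of maximum degree 3 collapses the counting hierarchy. Both conditional lower bounds also hold for sink free orientations.

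## 1 Introduction

Coupling from the past [22] made it possible to sample exactly from many sets that we cannot count. Huber [16] extended it to proper $k$-colorings and to sink free orientations. For a graph with $n$ vertices and maximum degree $\Delta$, and fixed $k>\Delta(\Delta+2)$, his algorithm finds a uniform coloring in $O(n\ln n)$ expected steps. Comparing it with the approximate sampler of Jerrum [18], he pointed out a trade. Jerrum's algorithm stops on schedule and has error $\epsilon$. Huber's has no error and overruns its schedule with probability $\delta$. Each parameter costs only a logarithmic factor. Can both be zero?

Later work has greatly widened the range of exact sampling. Bounding chains now work for $k>3\Delta$ [3], for $k\ge(8/3+o(1))\Delta$ [17] and for $k\ge(5/2+o(1))\Delta$ [11]. Sink popping [9] gives a faster sampler for orientations. Göbel, Liu, Manurangsi and Pappik [12] turn rapidly mixing chains in general into exact samplers with polynomial expected time. None of these results gives a polynomial deadline. The exact generators of Jerrum, Valiant and Vazirani [19] have one, but they may stop without an output.

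If the only source of randomness is a fair coin, the question has a familiar and uninformative answer. Boundedly many flips produce only dyadic probabilities, so not even a single vertex can be 3-colored uniformly. Once dice or uniform reals are allowed this obstacle disappears, and permutations, spanning trees and perfect matchings of planar graphs can all be sampled with a polynomial deadline. These sets can also be counted exactly, and we show that this is no accident. We know of no earlier lower bound for colorings or orientations in these models.

Our first model, the *real sampler*, has exact arithmetic, comparisons and uniform $[0,1]$ variables. Let $Z_\Omega$ be the partition function of a state space $\Omega\subseteq C^V$, with one weight for each pair of a vertex and a color. Let $\pi_\lambda$ be the Gibbs distribution for the weights $\lambda$, and let $\underline L$ denote border circuit complexity. Section 2 has the definitions.

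**Theorem 1** *Let $|V|=n$ and $|C|=k$. Suppose that a real sampler with deadline $T$ has output distribution $\pi_\lambda$ for every $\lambda$ in some nonempty open set. Then*
$$\underline L(Z_\Omega)=O(kn^5T^2).$$
*Conversely, a circuit of size $s$ for $Z_\Omega$ gives a real sampler with deadline $O(kns)$ for all positive $\lambda$.*

Approximate sampling corresponds to approximate counting [19], and by [12] exact sampling in expected polynomial time belongs, under mild conditions, on the same side. Theorem 1 puts exact sampling with a deadline on the side of exact counting. The permanent is conjectured to have superpolynomial border complexity. This is the border form of Valiant's conjecture (see [6]).

**Theorem 2** *Fix $k\ge3$. Suppose that the $k$-colorings of every bipartite graph of maximum degree 3 have a real sampler with polynomial deadline, correct on some nonempty open set of weights. Then the permanent has polynomial border complexity. The same holds for independent sets in place of colorings.*

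The open set may depend on the graph. For example, take $k\ge16$ and all weights in $(1,1+1/n)$. Draw a uniform coloring by Huber's algorithm and accept it with probability equal to its weight divided by $(1+1/n)^n$. This samples from $\pi_\lambda$ in $O(n\ln n)$ expected time, yet under the conjecture no algorithm has a polynomial deadline. For unstructured state spaces no conjecture is needed.

**Theorem 3** *For all but a fraction $o(1)$ of the sets $\Omega\subseteq\{0,1\}^n$, with weights in $(1,1+1/n)$, there is a real sampler for $\pi_\lambda$ with expected time $O(n)$, but none with deadline $2^{n/7}$.*

Theorem 1 needs the weights to vary, since otherwise the required probabilities could be stored as constants. For the uniform distribution we use a second model. A *coin sampler* is a Turing machine that can flip a coin of any rational bias it has computed.

**Theorem 4** *Fix $k\ge4$. If a coin sampler with polynomial deadline outputs a uniform $k$-coloring of every graph of maximum degree 3, then the counting hierarchy collapses to $\mathrm P^{\#\mathrm P}$.*

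The authors of [12] ask whether approximate and exact sampling can be separated in complexity. Theorems 2 and 4 give conditional separations when the sampler must always answer on time. They say nothing about generators that may fail, which [12] also asks about.

The arguments for both models start from the fact that an output probability has the partition function in its denominator. Adding up exponentially many computation paths can create a hard numerator, but every pole of the sum must come from some single path. Sections 3 and 4 apply this to complex poles, and Section 5 applies it to $\ell$-adic poles. Section 6 treats sink free orientations.

## 2 Models

### 2.1 State Spaces.

As in [16], a state space is a nonempty set $\Omega\subseteq C^V$. Given positive weights $\lambda=(\lambda_{v,c})$, put
$$Z_\Omega(\lambda)=\sum_{x\in\Omega}\prod_{v\in V}\lambda_{v,x(v)},\qquad \pi_\lambda(x)=\frac{\prod_v\lambda_{v,x(v)}}{Z_\Omega(\lambda)}.$$
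Proper colorings and independent sets have this form. So do sink free orientations, with $V$ the set of edges and $C$ the two directions. All graphs are simple. We write $I_H(w)=\sum_S\prod_{v\in S}w_v$, where $S$ ranges over the independent sets of $H$.

### 2.2 Samplers.

A *real sampler* is a computation tree with input $\lambda$. A node may do one of three things:

- apply $+,-,\times$ or $\div$ to inputs, real constants and earlier results;
- draw an independent uniform variable from $[0,1]$;
- branch on the sign of an earlier result.

Leaves are labeled by states. Division by zero must have probability zero. The sampler has *deadline* $T$ if the tree has depth at most $T$. Any program with these instructions that almost surely stops within $T$ steps unrolls into such a tree. The tree may depend on $\Omega$ in an arbitrary way. We do not treat further primitives such as square roots or exponentials.

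A *coin sampler* is a Turing machine that can write down a rational $p\in[0,1]$, as two binary integers, and receive a bit that equals 1 with probability $p$. By repeated halving it can roll a fair die with $M$ faces in $\lceil\log_2M\rceil$ flips. Its deadline is its worst case running time.

### 2.3 Complexity.

Circuits use $+,-,\times$ and complex constants. The *border complexity* $\underline L(Z)$ is the least $s$ such that $Z$ is a coefficientwise limit of polynomials with circuits of size $s$. The homogeneous parts of degree at most $d$ of a circuit's output can be computed at the cost of a factor $O(d^2)$ in size [23].

The *counting hierarchy* is the union of $\mathrm{PP},\ \mathrm{PP}^{\mathrm{PP}},\dots$. It contains $\mathrm P^{\#\mathrm P}$ and is not known to collapse.

## 3 Output Probabilities as Volumes

### 3.1 Basic Volumes.

Let $\lambda\in\mathbb R^r$. A *basic volume of size $T$* is a function
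$$\beta(\lambda)=\operatorname{vol}\{u\in\mathbb R^N: f_i(\lambda,u)>0\text{ for all }i\},$$
where $2\le N=O(T)$, the $f_i$ are finitely many nonzero real polynomials that include every $u_j$ and $1-u_j$, and $f=\prod_if_i$ has a circuit of size $O(T)$.

**Lemma 1** *For a real sampler with deadline $T$, the probability of a given output is a finite sum of basic volumes of size $T$, for all inputs outside a proper algebraic set.*

Proof. Let $u\in[0,1]^N$ list the uniform variables, with $N=T+1$. Along the path to a leaf, store each result as a fraction $p/q$ of polynomials in $(\lambda,u)$. This takes $O(T)$ operations without division. For almost every $u$, the leaf is reached exactly when the products $pq$ at its branch nodes have prescribed signs.

A condition on the zero polynomial is either vacuous or impossible. Discard those $\lambda$ at which one of the other products vanishes identically in $u$. A leaf that requires such a product to be zero now has probability zero, and the remaining leaves are described by strict inequalities. □

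### 3.2 Smoothing.

Fix a basic volume $\beta$. Lairez, Mezzarobba and Safey El Din [21] compute volumes by perturbing the product $f$ and integrating over the resulting smooth boundary. We use the same device. Our perturbation also controls the points at infinity, in the manner of Canny [8].

Let $D>\deg f$ be a power of two with $\log D=O(T)$. For positive reals $a=(a_0,\dots,a_N)$ to be chosen, set
$$h=\sum_{j=1}^Nu_j^D+a_0+\sum_{j=1}^Na_ju_j,\qquad F=f-\varepsilon h,\qquad X_{\lambda,\varepsilon}=\{u\in\mathbb C^N:F=0\}.$$
Here $\lambda$ and $\varepsilon\ne0$ may be complex. The leading form of $F$ in $u$ is $-\varepsilon\sum u_j^D$. Hence the projective closure of $X_{\lambda,\varepsilon}$ is smooth along the hyperplane at infinity and meets it transversally. The discriminant of the homogenization of $F$ in $u$ therefore vanishes exactly when $F=\nabla_uF=0$ has a solution in $\mathbb C^N$. This discriminant is a polynomial in $(\lambda,\varepsilon,a)$. It is nonzero because a polynomial has only finitely many critical values and we are free to vary $a_0$.

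With $\gamma=f/\varepsilon-\sum u_j^D$, the equations $F=\nabla_uF=0$ become
$$\Phi:=(\gamma-u\cdot\nabla_u\gamma,\ \nabla_u\gamma)=a.\tag{1}$$
For each $i\le r$ write $\lambda=(t,\mu)$, where $t=\lambda_i$. The map $(t,u,\mu,\varepsilon)\mapsto(\Phi,\mu,\varepsilon)$ goes between spaces of equal dimension. By the algebraic form of Sard's theorem, its critical values are zeros of a nonzero polynomial $E_i(a,\mu,\varepsilon)$.

Fix a positive $a$ at which the discriminant and all the $E_i$ remain nonzero polynomials. Divide each by the largest possible power of $\varepsilon$, and call the results $R(\lambda,\varepsilon)$ and $E_i(\mu,\varepsilon)$. Then $R_0(\lambda)=R(\lambda,0)$ and $E_i(\mu,0)$ are nonzero polynomials, and for $\varepsilon\ne0$:

**(A)** $R(\lambda,\varepsilon)=0$ if and only if (1) has a solution $u$.

**(B)** If $E_i(\mu,\varepsilon)\ne0$, then $\partial\Phi/\partial(t,u)$ is invertible at every solution $(t,u)$ of (1).

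### 3.3 Locating the Poles.

We need the one-parameter case of a theorem of Comte, Lion and Rolin [10].

**Lemma 2** *Let $K_\varepsilon\subseteq[0,1]^N$ be a semialgebraic family. For small $\varepsilon>0$, the volume of $K_\varepsilon$ is a polynomial in $\ln\varepsilon$ whose coefficients are convergent Puiseux series in $\varepsilon$, each with finitely many negative powers.*

The next lemma confines the singularities of $\beta$ to the zeros of $R_0$.

**Lemma 3** *Let $U\subset\mathbb C^r$ be a bounded simply connected domain such that $R_0$ has no zero on its closure, and let $\lambda^\circ\in U$ be real. Then some holomorphic function on $U$ equals $\beta$ at all real points near $\lambda^\circ$.*

Proof. Choose $\eta>0$ so that $R\ne0$ on $U\times\{|\varepsilon|<\eta\}$. Let $U_{\mathbb R}\subset U$ be a real ball around $\lambda^\circ$. For $\lambda\in U_{\mathbb R}$ and $0<\varepsilon<\eta$, let $W(\lambda,\varepsilon)$ be the volume of the compact set
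$$K=\{u\in\mathbb R^N:F\ge0\text{ and all }f_i\ge0\}\subseteq[0,1]^N.$$
On $K$ we have $f\ge\varepsilon h>0$, so every $f_i$ is strictly positive. It follows that $W(\lambda,\varepsilon)\uparrow\beta(\lambda)$ as $\varepsilon\downarrow0$, and that $K$ is open and closed in $\{F\ge0\}$. By (A), $\partial K$ is a compact oriented $(N-1)$-manifold inside $X_{\lambda,\varepsilon}$. By Ehresmann's theorem it moves continuously with $(\lambda,\varepsilon)$. Stokes' theorem gives
$$W=\int_{\partial K}\omega,\qquad\omega=u_1\,du_2\wedge\dots\wedge du_N.$$

Over $U\times\{0<|\varepsilon|<\eta\}$, the projective closures of the $X_{\lambda,\varepsilon}$ are smooth and transverse to the hyperplane at infinity. Ehresmann's theorem for pairs shows that the $X_{\lambda,\varepsilon}$ form a fiber bundle. Transporting the homology class of $\partial K$ extends $W$ to the universal cover of the base. The extension is holomorphic, because Leray's formula expresses it as the integral of $dF\wedge\omega/(2\pi iF)$ over a tube around the cycle, and the tube can locally be held fixed (see [21, Section 3.2]).

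The fundamental group of the base is generated by one turn of $\varepsilon$ around 0. It acts on the finite dimensional space $H_{N-1}(X_{\lambda,\varepsilon};\mathbb C)$, so the branches of $W$ span a finite dimensional space. If a basis $\mathbf W$ of this space is multiplied by the matrix $e^{2\pi iA}$ after one turn, then $\varepsilon^{-A}\mathbf W$ is single valued. Thus $W$ is a finite sum
$$W=\sum_{\alpha,j}\varepsilon^\alpha(\ln\varepsilon)^jg_{\alpha,j}(\lambda,\varepsilon),\qquad0\le\operatorname{Re}\alpha<1,$$
with each $g_{\alpha,j}$ holomorphic and single valued on $U\times\{0<|\varepsilon|<\eta\}$. For fixed $\lambda$ such a representation is unique. Indeed, different $\alpha$ belong to different eigenvalues of the monodromy, and a polynomial in $\ln\varepsilon$ that vanishes on every branch is zero.

Now fix $\lambda\in U_{\mathbb R}$ and expand $W(\lambda,\cdot)$ by Lemma 2. The expansion has the finite limit $\beta(\lambda)$, so this limit is its coefficient of $\varepsilon^0(\ln\varepsilon)^0$. By uniqueness, that coefficient is the constant term in the Laurent series of $g_{0,0}(\lambda,\cdot)$. Hence
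$$\beta(\lambda)=\frac1{2\pi i}\oint_{|\varepsilon|=\eta/2}g_{0,0}(\lambda,\varepsilon)\frac{d\varepsilon}\varepsilon,$$
and the right side is holomorphic on $U$. □

## 4 From a Sampler to a Circuit

### 4.1 Computing the Roots.

The polynomial $R_0$ can have exponential degree, and we have no small circuit for it. Its individual roots are easier, because they are limits of nondegenerate solutions of the small system (1). Newton iteration was used to compute factors of circuits by Kaltofen [20], and was combined with perturbation by Bürgisser [6]. We adapt their method.

**Lemma 4** *Fix $i$ and write $\lambda=(t,\mu)$ as above. The following holds for all $\mu^\circ$ outside a proper algebraic set. Let $\varphi$ be holomorphic near $\mu^\circ$ with $R_0(\varphi(\mu),\mu)\equiv0$, and let $d\ge1$. Then there are polynomials $p_\varepsilon(\mu)$, with circuits of size $O(dT^2)$, whose Taylor coefficients at $\mu^\circ$ of order at most $d$ tend to those of $\varphi$ as $\varepsilon\to0$.*

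Proof. Exclude the zeros of $E_i(\mu,0)$. Also exclude the zeros of the leading coefficient and of the discriminant, in $t$, of the squarefree part of $R_0$. Then there are a closed disc $B_1$ around $\varphi(\mu^\circ)$ and a closed ball $B_2$ around $\mu^\circ$ with two properties. First, $E_i(\mu,0)\ne0$ on $B_2$. Second, the zero set of $R_0$ in $B_1\times B_2$ is the graph of $\varphi$, and this graph avoids $\partial B_1\times B_2$.

Let $\varepsilon\neq0$ be small. By compactness, $E_i(\mu,\varepsilon)\ne0$ on $B_2$, and the zeros of $R(\cdot,\varepsilon)$ in $B_1\times B_2$ satisfy $|t-\varphi(\mu)|=o(1)$ uniformly. By Hurwitz's theorem there is such a zero with $\mu=\mu^\circ$.

Let $\Sigma$ be the set of solutions $(t,u,\mu)$ of (1) with $(t,\mu)\in B_1\times B_2$. By (A), it is nonempty and has no point with $t\in\partial B_1$. It is compact, because $\partial F/\partial u_j=0$ equates $\varepsilon Du_j^{D-1}$ with a polynomial in $u$ of lower degree and bounded coefficients. By (B) and the implicit function theorem, $\Sigma\to B_2$ is a local homeomorphism with holomorphic local inverses. It is therefore a covering. Since $B_2$ is simply connected, there is a holomorphic section $z(\mu)=(\varphi_\varepsilon(\mu),u(\mu))$. We have $\varphi_\varepsilon\to\varphi$ uniformly on $B_2$, so the Taylor coefficients converge.

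Let $J$ be the constant matrix $\partial\Phi/\partial(t,u)$ at $(z(\mu^\circ),\mu^\circ)$, and define
$$z_0=z(\mu^\circ),\qquad z_{m+1}=z_m-J^{-1}\bigl(\Phi(z_m,\mu)-a\bigr).$$
Since $\Phi(z_m,\mu)-a=(J+O(|\mu-\mu^\circ|))(z_m-z)$, induction gives $z_m-z=O(|\mu-\mu^\circ|^{m+1})$. Let $p_\varepsilon$ be the first coordinate of $z_d$.

Each iteration evaluates $f$, its $N$ partial derivatives in $u$, the powers $u_j^{D-1}$ and $u_j^D$, and a product with $J^{-1}$. As $\varepsilon$ is a constant, this takes $O(T^2)$ operations. □

### 4.2 Recovering the Denominator.

**Theorem 5** *Suppose that a finite sum of basic volumes of size $T$ equals $P/Z$ on a nonempty open subset of $\mathbb R^r$, where $P$ and $Z$ are coprime polynomials and $\deg Z\le d$. Then $\underline L(Z)=O(rd^4T^2)$.*

Note that the bound does not depend on the number of summands.

Proof. Let $Q$ be the product of the polynomials $R_0$ of the summands. Fix a real point of the open set where $Q\ne0$, and let $\lambda'\in\mathbb C^r$ be any other point where $Q\ne0$. Join the two by a simple polygonal arc in the connected open set $\{Q\ne0\}$. Apply Lemma 3 to a thin simply connected neighborhood $U$ of the arc, and add the results. We get a holomorphic function $g$ on $U$ with $Zg=P$ on a real ball, and hence on all of $U$. So $Z(\lambda')=0$ implies $P(\lambda')=0$.

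Thus $PQ$ vanishes wherever $Z$ does. By the Nullstellensatz and coprimality, every irreducible factor of $Z$ divides $Q$.

Now choose a generic $\lambda^\circ\in\mathbb C^r$. Then $Z(\lambda^\circ)\ne0$, and Lemma 4 applies at $\lambda^\circ$ to every summand and every $i$. Moreover, near $\lambda^\circ$ we can write $Z=c_i\prod_j(\lambda_i-\varphi_{ij})$ for each $i$, with at most $d$ factors, where $c_i$ and the $\varphi_{ij}$ are holomorphic in the other variables. Each $\varphi_{ij}$ is identically a root of $Q$, and hence of one of the $R_0$. With $x=\lambda-\lambda^\circ$, put
$$\sigma=\sum_ix_i\frac{\partial_iZ}Z=\sum_{i,j}\frac{x_i}{\lambda_i-\varphi_{ij}}.$$
Let $\sigma_m$ and $Z_m$ denote the homogeneous parts in $x$. Euler's identity gives
$$Z_0=Z(\lambda^\circ),\qquad mZ_m=\sum_{j=1}^m\sigma_jZ_{m-j}.\tag2$$

Replace each $\varphi_{ij}$ by its polynomial $p_\varepsilon$. For small $\varepsilon$ the denominators are still nonzero at $x=0$, so we may replace each reciprocal by the first $d$ terms of its geometric series. The result has a circuit of size $O(rd^2T^2)$, and its homogeneous parts of degrees $1,\dots,d$ tend to $\sigma_1,\dots,\sigma_d$. Extract these parts and apply (2). This gives circuits of size $O(rd^4T^2)$ whose outputs tend to $Z$. □

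**Proof of Theorem 1.** Fix a state $x$. By Lemma 1, $\pi_\lambda(x)$ is a sum of basic volumes on a nonempty open set. Its numerator is a monomial, so its denominator in lowest terms is $Z_\Omega$ divided by a monomial. Apply Theorem 5 with $r=kn$ and $d=n$, and multiply the monomial back.

For the converse, color the vertices one at a time. Conditioning on $x(v)=c$ amounts to setting the other weights at $v$ to zero. So $k$ evaluations of the circuit give the conditional distribution of the next vertex, and one uniform variable samples from it. □

### 4.3 Application to Colorings and the Hard Core Gas Model.

**Proof of Theorem 2.** Let $H$ be the line graph of $K_{m,m}$, with $m\ge2$. The $m\times m$ permanent is the part of $I_H$ of degree $m$.

We build a bipartite graph $H'$ of maximum degree 3. For each edge $uv$ of $H$, create new copies of $u$ and $v$ on opposite sides and join them. Then, for each vertex of $H$, order its copies and connect consecutive ones by a path. The path has length 3 if they are on opposite sides, and length 6 otherwise. Give the inner vertices of these paths weight $-1$. Put
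$$M=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
A path of length $j$ contributes the matrix $(MS)^{j-1}M=(MS)^jS$, indexed by the states of its ends. Since $(MS)^3=-I$, each of our paths contributes $\pm S$, and so forces its ends to agree. Give one copy of $v$ the weight $w_v$ or $-w_v$, whichever cancels the signs from the matrices $S$, and give the other copies weight 1. Then $I_{H'}$ becomes $\pm I_H$.

The polynomial $I_{H'}$ is the partition function for independent sets with all $\lambda_{v,0}=1$. It is also a specialization of the partition function for $k$-colorings of $H'$. To see this, give color 1 weight $w_v$, color 2 weight 1 on the left side, and color 3 weight 1 on the right side, and set all other weights to 0. In both cases Theorem 1 bounds $\underline L(I_{H'})$ by a polynomial in $m$, and the bound for the permanent follows. □

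### 4.4 Application to Random State Spaces.

**Proof of Theorem 3.** Almost every $\Omega$ has $|\Omega|\ge2^n/3$. Draw $x$ from the product distribution with weights $\lambda$, and repeat until $x\in\Omega$. A trial takes $O(n)$ steps, since the position in the tree determines $x$ and hence its membership. It succeeds with probability at least $1/(3e)$.

For the lower bound we use two facts from Heintz and Schnorr [15]. For $s\ge n$, the polynomials of degree at most $n$ in $2n$ variables with $\underline L\le s$ lie in a variety $Y$ of dimension $O(s^2)$ and degree $2^{O(s^2\log s)}$. Also, the intersection of $Y$ with any collection of quadrics has degree at most $2^{\dim Y}\deg Y$.

Intersect $Y$ with the quadrics $c^2=c$, one for each coefficient $c$. This shows that at most $2^{O(s^2\log s)}$ sets $\Omega$ have $\underline L(Z_\Omega)\le s$. For $s=2^{n/3}$ this number is $o(2^{2^n})$. For every other $\Omega$, Theorem 1 gives $2^{n/3}=O(n^5T^2)$, so $T>2^{n/7}$ when $n$ is large. □

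## 5 Uniform k-colorings

Let $Z(G)$ be the number of $k$-colorings of $G$, with $k\ge4$ fixed. For a prime $\ell$, we write $|\cdot|_\ell$ for the $\ell$-adic absolute value. The plan is to modify a graph so that its number of colorings is unusually close to zero, $\ell$-adically, exactly when a guess about the original graph is correct. The reciprocal of that number then detects the correct guess.

### 5.1 Weighted Sums.

Let $\mathcal Q$ be the class of functions
$$x\mapsto\sum_{z\in\{0,1\}^{p(|x|)}}w(x,z),$$
where $p$ is a polynomial and $w$ is rational valued and computable in polynomial time. Classes of this kind are studied in [7]. The class $\mathcal Q$ contains $\#\mathrm P$. It is closed under polynomial time changes of input and under sums over strings of polynomial length. By the distributive law, it is also closed under products of polynomially many factors.

Suppose that the sampler of Theorem 4 exists. Two independent runs agree with probability $1/Z(G)$. This probability is a sum over the sequences of coin outcomes, and each term is a product of polynomially many rationals written down by the machine. Therefore
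$$1/Z\in\mathcal Q\quad\text{on graphs of maximum degree 3}.\tag3$$
This is the only use we make of the sampler.

### 5.2 Gadgets.

A *gadget* is a graph of maximum degree 3 with two nonadjacent terminals of degree 1. Let $N_=$ count the proper colorings that extend a fixed pair of equal colors on the terminals, and let $N_{\ne}$ do the same for a fixed unequal pair. Both are positive by greedy coloring. The *value* of the gadget is $y=N_=/N_{\ne}$. Put
$$\psi(y)=\frac{k-1}{y+k-2},$$
and write $\psi^j$ for its iterates.

A path with two edges has value $\psi(0)$. Extending a terminal by a pendant edge changes $(N_=,N_{\ne})$ to $((k-1)N_{\ne},\,N_=+(k-2)N_{\ne})$, and so changes $y$ to $\psi(y)$. Joining two gadgets in parallel and then extending both terminals gives a gadget of value $\psi^2(yy')$.

We show that these operations approximate any target quickly. Give $\mathbb P=\mathbb Q_\ell\cup\{\infty\}$ the chordal metric
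$$\operatorname{dist}(y,y')=\frac{|y-y'|_\ell}{\max(1,|y|_\ell)\max(1,|y'|_\ell)},$$
for which $GL_2(\mathbb Z_\ell)$ acts by isometries. The second half of the next proof is an $\ell$-adic version of the covering by contractions that Bezáková, Galanis, Goldberg and Štefankovič [2] use over $\mathbb C$.

**Lemma 5** *Let $\psi(y)=a/(y+b)$, where $a,b\in\mathbb Q$ are units at the odd prime $\ell$, and suppose that $\psi^j(0)\ne0$ for all $j\ge1$. Consider the expressions built from one constant $\psi^{j_0}(0)$ by the operations $\psi(y)$ and $\psi^2(yy')$, and suppose that all have finite values. Given $\tau\in\mathbb Q\cup\{\infty\}$ and $K\ge1$, we can find an expression whose value is within distance $\ell^{-K}$ of $\tau$, in time polynomial in $K$ and the length of $\tau$.*

Proof. Let $Y$ be the closure in $\mathbb P$ of the set of values. We first show that $Y=\mathbb P$.

The matrix $M=\begin{pmatrix}0&a\\1&b\end{pmatrix}$ of $\psi$ lies in $GL_2(\mathbb Z_\ell)$. Choose $m\ge3$ with $M^m\equiv I\pmod\ell$. Then $s\mapsto M^{ms}=\exp(s\log M^m)$ is an analytic homomorphism on $\mathbb Z_\ell$. The analytic function $s\mapsto\psi^{ms}(0)$ is not constant, so its image has an interior point by the inverse function theorem. The image is an orbit of a group of isometries, so it is open. Large positive integers are dense in $\mathbb Z_\ell$, so the image lies in $Y$. Hence $Y$ contains a neighborhood of 0.

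The set $Y$ is preserved by $\psi$, and therefore by $\psi^{-1}=\lim_i\psi^{m\ell^i-1}$. So $Y$ contains a neighborhood of $\infty=\psi^{-1}(0)$, and it contains the product of any two of its finite elements. Writing a nonzero $y$ as $(\ell^iy)\cdot\ell^{-i}$ with $i$ large shows that $Y=\mathbb P$.

We can now fix, once and for all, an expression of value $p$ with $|p|_\ell=1/\ell$, and an expression of value $c$ in each nonzero residue class modulo $\ell$. The space $\mathbb P$ is the union of $\ell+1$ balls of radius $1/\ell$, each preserved by $\psi^m$. The maps
$$y\mapsto\psi^m(py),\qquad y\mapsto\psi^{m-1}(py),\qquad y\mapsto\psi^m\bigl(c\,\psi^{m+1}(py)\bigr)$$
send $\mathbb Z_\ell$ bijectively onto the balls containing $0$, $\infty$ and $ca/b$ respectively, and they divide distances by $\ell$. Every ball occurs, and each map uses a bounded number of operations.

Let $\tau_0=\tau$. For $0\le i<K$, let $g_i$ be the map whose ball contains $\tau_i$, and put $\tau_{i+1}=g_i^{-1}(\tau_i)\in\mathbb Z_\ell\cap\mathbb Q$. The length of $\tau_i$ grows by $O(1)$ at each step. For $i\ge1$ the ball of $g_i$ lies inside $\mathbb Z_\ell$, so the contractions compose. Hence $g_0\circ\dots\circ g_{K-1}(p)$ is within distance $\ell^{-K}$ of $\tau$. □

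For colorings, fix an odd prime $\ell$ that does not divide $(k-1)(k-2)$. Lemma 5 applies because all values are positive.

### 5.3 Testing a Guess.

An *instance* is a pair $I=(G,e)$, where $G$ has maximum degree 3 and $e$ is an edge. Let $B=Z(G)$, let $A$ count the colorings of $G-e$ that give the ends of $e$ equal colors, and put $\rho(I)=A/B$. Then $Z(G-e)/Z(G)=1+\rho(I)$.

Deleting the edges one at a time, as in [18], computes $Z(G)$ from an oracle for $\rho$. Counting the $k$-colorings of graphs of maximum degree 3 is $\#\mathrm P$-complete for every fixed $k\ge3$ [5]. So $\rho$ is $\#\mathrm P$-hard.

Replacing $e$ by a gadget of value $y$ gives a graph $G'$ of maximum degree 3 with $Z(G')=N_=A+N_{\ne}B$. That is,
$$Z(G')=\kappa B\,(\rho(I)-\theta),\tag4$$
where $\kappa=N_=$ and $\theta=-1/y<0$. Both $\kappa$ and $\theta$ are computable in polynomial time from the expression for the gadget. The map $y\mapsto\theta$ is an isometry of $\mathbb P$.

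**Lemma 6** *Assume (3). There is a function $\chi(I,t,s)$ in $\mathcal Q$, defined for instances $I$, rationals $t\ge0$ and integers $s\ge1$ given in unary, such that $\chi=1$ if $\rho(I)=t$, and $|\chi|_\ell\le\ell^{-s}$ otherwise.*

Proof. Take a polynomially bounded $h$ such that $A$, $B$ and the numerator and denominator of $t$ are all at most $\ell^h$. By Lemma 5 we can build a gadget with $\operatorname{dist}(\theta,t)\le\ell^{-4h-s}$.

We have $|t|_\ell\le\ell^h$. If $|\theta|_\ell>\ell^h$, the distance would be at least $\ell^{-h}$. So $|\theta|_\ell\le\ell^h$ as well, and $|\theta-t|_\ell\le\ell^{-2h-s}$. Define
$$\chi=\frac{t-\theta}{\rho(I)-\theta}=(t-\theta)\,\kappa\cdot B\cdot\frac1{Z(G')},$$
where the second equality is (4). The last expression is in $\mathcal Q$, by (3) and because $B$ is a $\#\mathrm P$ function.

If $\rho(I)=t$, then $\chi=1$. Otherwise $\rho(I)-t$ has a nonzero numerator of ordinary absolute value at most $\ell^{2h}$. Then $|\rho(I)-\theta|_\ell=|\rho(I)-t|_\ell\ge\ell^{-2h}$, and so $|\chi|_\ell\le\ell^{-s}$. □

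The errors in this test do not grow under addition, so exponentially many tests can be run inside one sum. The last step of the proof below, which reads a count from a block of digits, follows the work of Green, Köbler, Regan, Schwentick and Torán [13] on the middle bit of a $\#\mathrm P$ function.

**Proof of Theorem 4.** Let $L\in\mathrm P^{\#\mathrm P}$. Then $L$ is decided in polynomial time with an oracle for $\rho$. We may assume that, whatever answers it receives, the machine keeps its time bound and asks about exactly $q$ valid instances, where $q$ is polynomial in the input length.

Consider the sequences $(t_1,\dots,t_q)$ of nonnegative rationals in lowest terms, with a polynomial bound on length that the true answers satisfy. Each sequence, used as the list of answers on input $x$, determines queries $I_1,\dots,I_q$ and a verdict. The function
$$\sum_{(t_1,\dots,t_q)\text{ accepting}}\ \prod_{j=1}^q\chi(I_j,t_j,s)$$
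is in $\mathcal Q$. All the factors lie in $\mathbb Z_\ell$. The product is 1 for the true sequence, and it lies in $\ell^s\mathbb Z_\ell$ for every other sequence. So the sum is congruent modulo $\ell^s$ to the indicator of $x\in L$.

Now let $\nu(x)$ be the number of $x'\in\{0,1\}^m$ with $(x,x')\in L$, where $m$ is polynomial in $|x|$. Take $s=m+1$, so that $\nu(x)<\ell^s$. Summing over $x'$ gives a function in $\mathcal Q$ with
$$\sum_zw(x,z)\equiv\nu(x)\pmod{\ell^s\mathbb Z_\ell}.$$
Choose a polynomially bounded $b$ with $\ell^bw(x,z)\in\mathbb Z_\ell$ for all $z$. Let $w'(x,z)$ be the least nonnegative residue of $\ell^bw(x,z)$ modulo $\ell^{b+s}$. This integer is computable in polynomial time, so $g(x)=\sum_zw'(x,z)$ is in $\#\mathrm P$, and
$$g(x)\equiv\ell^b\nu(x)\pmod{\ell^{b+s}}.$$

Thus one $\#\mathrm P$ query determines $\nu(x)$. Every language in $\mathrm{PP}^{\#\mathrm P}$ is decided by comparing such a count with $2^{m-1}$, so $\mathrm{PP}^{\#\mathrm P}\subseteq\mathrm P^{\#\mathrm P}$. By induction, every level of the counting hierarchy lies in $\mathrm P^{\#\mathrm P}$. □

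## 6 Sink Free Orientations

Sink free orientations can be sampled approximately in polynomial time [4], and exactly in expected polynomial time [9, 16]. A deadline has the same consequences here as for colorings. The proof uses the known expression for their number as an independence polynomial at negative weights (see [1]).

**Theorem 6** *Consider the graphs of maximum degree 4 that have a sink free orientation.*

1. *If each has a real sampler for its sink free orientations with polynomial deadline, correct on some nonempty open set of weights, then the permanent has polynomial border complexity.*
2. *If a coin sampler with polynomial deadline outputs a uniform sink free orientation of each, then the counting hierarchy collapses to $\mathrm P^{\#\mathrm P}$.*

Proof. For part 1, take the graph $H'$ of Section 4.3 and join each vertex $v$ by an edge to a new triangle. Give both directions weight $1/2$ on the edges of $H'$, and weight 1 on the triangles. Give the joining edge weight $c_v/4$ toward $v$ and $(1-c_v)/2$ away from $v$.

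The triangle has 4 admissible orientations in the first case and 2 in the second. So the attachment has total weight 1, of which $c_v$ points toward $v$. Two adjacent vertices cannot both be sinks. Inclusion and exclusion over the sinks in $H'$ therefore shows that the partition function is $I_{H'}(w)$, with $w_v=-2^{-\deg_{H'}(v)}c_v$. The $c_v$ are free variables, so part 1 follows from Theorem 1 as in Section 4.3.

For part 2, let $Z$ count sink free orientations. The sampler gives $1/Z\in\mathcal Q$ as before. It remains to supply gadgets, an identity of the form (4), and a hard ratio.

A gadget is now a rooted graph. Let $N_0$ count its sink free orientations, let $N_1$ count those orientations with no sink except possibly the root, and let the value be $y=N_1/(N_0+N_1)$. Join a new root to the roots of one or two gadgets. The new counts are
$$N_1'=\prod(N_0+N_1),\qquad N_0'=N_1'-\prod N_1.$$
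So the new value is $\psi(y)$ or $\psi(yy')$, where $\psi(y)=1/(2-y)$. We have $\psi^j(0)=j/(j+1)$, and a triangle has value $2/3=\psi^2(0)$. The gadgets built from triangles have values in $(0,1)$, maximum degree at most 3, and roots of degree at most 2. Lemma 5 applies with $\ell=3$.

An instance is a pair $(G,v)$, where $G$ has maximum degree at most 4, $v$ has degree at most 3, and $Z(G)>0$. The last condition says that every component contains a cycle. Let $B=Z(G)$, let $A$ count the orientations whose only sink is $v$, and put $\rho=A/B$. Joining $v$ to the root of a gadget gives a graph $G'$ with
$$Z(G')=N_0(A+B)+N_1B.$$
This is (4) with $\kappa=N_0$ and $\theta=1/(y-1)<0$. Again $y\mapsto\theta$ is an isometry.

Finally we check that $\rho$ is $\#\mathrm P$-hard. If $e=uv$ and $Z(G-e)>0$, then
$$Z(G)/Z(G-e)=2+\rho(G-e,u)+\rho(G-e,v).$$
A connected graph with a cycle can be reduced by edge deletions to a connected spanning subgraph with exactly one cycle, which has two sink free orientations. So an oracle for $\rho$ computes $Z$ on all graphs of maximum degree 4.

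Now attach a gadget of value $y$ to each of the $n$ vertices of a 3-regular graph $H$. By inclusion and exclusion, the resulting graph has
$$2^{3n/2}(N_0+N_1)^n\,I_H(-y/8,\dots,-y/8)$$
sink free orientations. Taking $y=j/(j+1)$ for $2\le j\le n+2$ and interpolating gives the number of independent sets of $H$. Computing this number is $\#\mathrm P$-complete [14].

The proofs of Lemma 6 and Theorem 4 now apply without change. □

## References

[1] K. Anand, G. Freifeld, H. Guo, C. Wang, and J. Wang. Sink-free orientations: a local sampler with applications. arXiv:2502.05877, 2025.

[2] I. Bezáková, A. Galanis, L. A. Goldberg, and D. Štefankovič. Inapproximability of the independent set polynomial in the complex plane. In *STOC*, 2018.

[3] S. Bhandari and S. Chakraborty. Improved bounds for perfect sampling of $k$-colorings in graphs. In *STOC*, 2020.

[4] R. Bubley and M. Dyer. Graph orientations with no sink and an approximation for a hard case of #SAT. In *SODA*, 1997.

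[5] R. Bubley, M. Dyer, C. Greenhill, and M. Jerrum. On approximately counting colorings of small degree graphs. *SIAM Journal on Computing*, 29, 1999.

[6] P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4:369–396, 2004.

[7] C. P. de Campos, G. Stamoulis, and D. Weyland. A structured view on weighted counting with relations to counting, quantum computation and applications. ECCC Report TR13-133.

[8] J. Canny. Generalised characteristic polynomials. *Journal of Symbolic Computation*, 9, 1990.

[9] H. Cohn, R. Pemantle, and J. Propp. Generating a random sink-free orientation in quadratic time. *Electronic Journal of Combinatorics*, 9, 2002.

[10] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.

[11] T. Ding, H. Liu, Y. Yin, and C. Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982, 2025.

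[12] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

[13] F. Green, J. Köbler, K. Regan, T. Schwentick, and J. Torán. The power of the middle bit of a #P function. *Journal of Computer and System Sciences*, 50, 1995.

[14] C. Greenhill. The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Computational Complexity*, 9, 2000.

[15] J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In *STOC*, 1980.

[16] M. Huber. Exact sampling and approximate counting techniques. In *STOC*, 1998.

[17] V. Jain, A. Sah, and M. Sawhney. Perfectly sampling $k\ge(8/3+o(1))\Delta$-colorings in graphs. In *STOC*, 2021.

[18] M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures and Algorithms*, 7:157–165, 1995.

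[19] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[20] E. Kaltofen. Factorization of polynomials given by straight-line programs. In *Randomness and Computation*. JAI Press, 1989.

[21] P. Lairez, M. Mezzarobba, and M. Safey El Din. Computing the volume of compact semi-algebraic sets. In *ISSAC*, 2019.

[22] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[23] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.
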